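# Explicit Facets from Covers of the Cardinality Constrained Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cardinality constrained knapsack polytope is the convex hull of the points of $[0,1]^n$ that satisfy one knapsack inequality and have at most $K$ positive components. De Farias and Nemhauser obtained three families of facets of this polytope by lifting cover inequalities. Two of them contain at most one inequality per instance. The third needs a zero knapsack coefficient, and small coefficients for all variables fixed at zero. We remove these restrictions. For nonnegative knapsack coefficients, we show that every cover inequality either lifts to the knapsack inequality in all orders, or lifts in a specified order to an explicit facet-defining inequality, computable with $O((n+K^2)\log n)$ operations. The resulting family contains the nontrivial facets of all three earlier families. Under a regularity condition on the underlying index set, the same formula gives facets for coefficients of arbitrary sign. We also show that lifting in a prescribed order is NP-hard and that, for nonnegative coefficients, fixing variables at fractional values yields no additional lifted cover inequalities.

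**Keywords:** knapsack polytope, cardinality constraint, cover inequality, sequence independent lifting, facets

## 1 Introduction

Fix integers $n$ and $K$ with $2\le K\le n-1$, a vector $a\in\mathbb R^n$, and a number $b$. Write $N=\{1,\dots,n\}$. The *cardinality constrained knapsack problem* (CCKP) asks for the maximum of a linear function subject to

$$\sum_{j\in N}a_jx_j\le b, \tag{1}$$

$$|\{j\in N:x_j>0\}|\le K, \tag{2}$$

$$0\le x_j\le 1,\quad j\in N. \tag{3}$$

Let $S$ be the feasible set, let $PS=\operatorname{conv}(S)$, and let $LPS$ be the polytope given by (1) and (3). We call $j\in N$ an *item* and $a_j$ its *weight*. Weights may have any sign unless we write $a\ge0$. For $T\subseteq N$ and a vector $v$, we put $v(T)=\sum_{j\in T}v_j$. The incidence vector of $T$ is $\mathbf 1_T$, and $e_j$ is the $j$th unit vector. We abbreviate $T\setminus\{j\}$ to $T-j$.

Constraint (2) arises, for instance, in portfolio selection [3]. De Farias and Nemhauser [7] proved that CCKP is NP-hard and studied $PS$ for $a\ge0$. Their starting point is a partition of $N$ into $C$, $N_0$, and $N_1$ with

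$$|C|+|N_1|=K,\qquad 0<b-a(N_1)<a(C).$$

The set $C$ is called a *cover*. When the variables of $N_0$ are fixed at 0 and those of $N_1$ at 1, constraint (1) becomes the *cover inequality*

$$\sum_{j\in C}a_jx_j\le b-a(N_1). \tag{4}$$

With a cover we associate a lightest item $p$ of $C$, the set $P=(C-p)\cup N_1$, and the number $\Delta=b-a(P)$. Note that $|P|=K-1$ and $a_p>\Delta$.

Three families of facets are derived in [7] by lifting (4). Those of Theorems 2 and 3 of [7] correspond to the $K-1$ heaviest and the $K-1$ lightest items, and each has at most one member. The third family, which supplied the cuts in the computational study of [7], is

$$\sum_{j\in C}a_jx_j+\Delta\sum_{j\in N_0}x_j+\sum_{j\in N_1}\alpha_jx_j\le b+\sum_{j\in N_1}(\alpha_j-a_j), \tag{5}$$

where $\alpha_j=\max\{a_j,\min\{a_p,a_j+\Delta\}\}$. It is shown to be valid when $\Delta>0$ and some item of $N_0$ has weight zero [7, Proposition 12]. It is shown to define a facet when, in addition, $a_j\le\Delta$ for all $j\in N_0$ [7, Theorem 4]. The paper asks how covers can be lifted efficiently, which order should be used, whether fixing variables at fractional values gives more facets, and what happens for negative weights.

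We prove the following.

- There is one explicit family of facets, indexed by the regular packs of Section 2 and one further item. It needs no zero weight, no upper bound on the weights, and no sign condition (Theorem 1).
- For $a\ge0$, every cover inequality lifts in a specified order to a member of this family, unless all orders merely return (1) (Theorem 2).
- The family contains the nontrivial facets of the three families of [7]. Under the hypotheses for validity of (5), it gives the best possible strengthening of (5) on $N_0$, and the sufficient condition of [7, Theorem 4] is also necessary (Corollary 1).
- Lifting in a prescribed order is NP-hard (Theorem 3). For $a\ge0$, fractional fixing produces no new lifted cover inequalities (Proposition 3).

Later work on cardinality constraints has mostly taken other directions. Kim, Tawarmalani, and Richard [12] derive cuts for general cardinality constrained linear programs. Their cuts define facets of a disjunctive relaxation of a simplex tableau. As we recall, Kim's thesis [11] also obtains valid inequalities for CCKP from disjunctions, but we did not have its text for a comparison. Bai and Cardonha [2] give approximation algorithms, and Zeng and Richard [16] lift covers of 0-1 knapsacks with cardinality constraints.

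Several ingredients of our approach have precedents. Packs are used for the 0-1 knapsack polytope by Weismantel [13], and for the complementarity knapsack polytope by Del Pia, Linderoth, and Zhu [8]. Coefficients of the shape $\varphi\max\{1,a_j/u\}$ occur for the latter polytope in [6, 8], which build on [5]. Here such expressions must be minimized over exchanges of many items. Sequence independent lifting is usually established through superadditivity [1, 10, 15], and Proposition 1 below is a direct argument in that spirit. For the 0-1 knapsack polytope, NP-hardness of sequential lifting is due to Chen and Dai [4].

Section 2 characterizes the valid inequalities of a certain form associated with a pack. Section 3 derives the facets and applies them to covers. Section 4 treats prescribed orders and fractional values, and Section 5 lists open questions.

## 2 Valid Inequalities from Packs

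We first recall sequential lifting [14]. Some variables $x_j$ are fixed at values $\theta_j\in\{0,1\}$, and we are given an inequality in the other variables that is valid for the corresponding face of $PS$. The fixed variables are released one at a time. When $x_j$ is released, a term $\alpha_j(x_j-\theta_j)$ is added to the left-hand side. The new inequality must hold at all points of $PS$ whose unreleased variables have their fixed values. Subject to this, $\alpha_j$ is as large as possible if $\theta_j=0$, and as small as possible if $\theta_j=1$.

Given an order and an inequality $\alpha x\le\beta$, a *witness* for $j$ is a point of $PS$ such that $\alpha x=\beta$, $x_j\ne\theta_j$, and all variables after $x_j$ have their fixed values.

**Lemma 1** *Suppose that $\alpha x\le\beta$ is valid for $PS$ and becomes the starting inequality when the fixed values are substituted. If every fixed variable has a witness, then sequential lifting produces $\alpha x\le\beta$.*

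**Proof** Suppose that the variables before $x_j$ have received their coefficients in $\alpha$. Validity shows that $\alpha_j$ is admissible. A larger value when $\theta_j=0$, or a smaller one when $\theta_j=1$, would cut off the witness. □

**Definition** *Let $P\subset N$ satisfy $|P|=K-1$ and $\Delta=b-a(P)>0$. We call $P$ a pack if both*

$$L=\{j\notin P:a_j\le\Delta\}\quad\text{and}\quad H=\{j\notin P:a_j>\Delta\}$$

*are nonempty. List $L$ as $l_1,\dots,l_m$ by nondecreasing weight, and put $d_h=\Delta-a_{l_h}$. If $m=1$, put $d_2=0$. The pack is regular if $a_i\ge a_{l_1}-d_2$ for all $i\in P$.* □

Thus, in a regular pack, each item either weighs at least as much as $l_1$ or can be replaced by both $l_1$ and $l_2$ without exceeding the capacity. In particular, a pack is regular whenever some lightest item of $N$ lies outside it.

For $0\le h\le m$, let $L_h=\{l_1,\dots,l_h\}$ and $D_h=d_1+\dots+d_h$. Since $d_1\ge\dots\ge d_m\ge0$, we have $D_{s+t}\le D_s+D_t$ whenever $s+t\le m$.

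We study inequalities of the form

$$\sum_{i\in P}\alpha_ix_i+\Delta\sum_{j\in L}x_j+\sum_{j\in H}\alpha_jx_j\le\alpha(P)+\Delta. \tag{6}$$

Put $\delta_i=\alpha_i-a_i$ for $i\in P$. For $R\subseteq P$ with $|R|\le m$, define

$$u_R=\Delta+a(R)-a(L_{|R|}),\qquad \varphi_R=\Delta+\sum_{i\in R}(\alpha_i-\Delta). \tag{7}$$

These are the slacks of (1) and (6) at the point obtained from $\mathbf 1_P$ by exchanging $R$ for $L_{|R|}$. They satisfy

$$u_R-\varphi_R=D_{|R|}-\delta(R). \tag{8}$$

Let $\mathcal R=\{R\subseteq P:|R|\le m,\ u_R>0\}$. For $R\in\mathcal R$ and $j\in H$, let

$$f_j(R)=\varphi_R\max\Big\{1,\frac{a_j}{u_R}\Big\}.$$

Note that $\emptyset\in\mathcal R$ and $f_j(\emptyset)=a_j$.

The next result shows that the variables of $H$ can be lifted independently of one another.

**Proposition 1** *Let $P$ be a pack, and let $\alpha_i\ge\max\{a_i,\Delta\}$ for all $i\in P$. Then (6) is valid for $PS$ iff*

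$$\alpha_j\le f_j(R)\quad\text{for all } j\in H \text{ and } R\in\mathcal R. \tag{9}$$

**Proof** For $R\in\mathcal R$ and $j\in H$, the point

$$z^{R,j}=\mathbf 1_{P\setminus R}+\mathbf 1_{L_{|R|}}+\min\{1,u_R/a_j\}\,e_j \tag{10}$$

belongs to $S$. It satisfies (6) iff $\alpha_j\min\{1,u_R/a_j\}\le\varphi_R$, that is, iff $\alpha_j\le f_j(R)$. So (9) is necessary.

Now assume (9), and let $x\in S$. For $j\in H$, put $v_j=\alpha_jx_j$ and $g_j=(a_j-\alpha_j)x_j$. Taking $R=\emptyset$ in (9) gives $g_j\ge0$. By hypothesis, $\delta_i\ge0$ for $i\in P$, and every $\varphi_R$ is at least $\Delta>0$.

We first show that, for $j\in H$ and $R\subseteq P$ with $|R|\le m$,

$$v_j>\varphi_R\quad\Longrightarrow\quad g_j\ge D_{|R|}-\delta(R). \tag{11}$$

By (8), the conclusion reads $g_j\ge u_R-\varphi_R$, which is clear if $u_R\le\varphi_R$. Otherwise $R\in\mathcal R$. Since $\alpha_j\ge v_j>\varphi_R$, condition (9) gives $\alpha_j\le\varphi_Ra_j/u_R$. Hence

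$$g_j\ge v_j\Big(\frac{u_R}{\varphi_R}-1\Big)\ge u_R-\varphi_R,$$

which proves (11).

Next we claim that, if $J\subseteq H$, $R\subseteq P$, and $s\in\{0,\dots,m\}$ satisfy $|J|+s\le|R|+1$, then at least one of the following holds:

$$v(J)+s\Delta\le\Delta+\alpha(R), \tag{12}$$

$$D_s\le g(J)+\delta(R). \tag{13}$$

We use induction on $|J|$. If $J=\emptyset$, then (12) holds because $s\le|R|+1$ and $\alpha_i\ge\Delta$ for $i\in R$. If $s=0$, then (13) holds. So let $j\in J$ and $s\ge1$. Then $|R|\ge s$. Order $R$ arbitrarily, and let $R_h$ consist of its first $h$ items.

If $v_j>\varphi_{R_s}$, then (11) gives (13). Otherwise, let $h\in\{1,\dots,s\}$ be the least index with $v_j\le\varphi_{R_h}$. Then

$$v_j+(h-1)\Delta\le\alpha(R_h)\quad\text{and}\quad D_{h-1}\le g_j+\delta(R_h). \tag{14}$$

The first inequality restates $v_j\le\varphi_{R_h}$. The second is trivial for $h=1$, and for $h>1$ it follows from (11) applied to $R_{h-1}$.

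The triple $J-j$, $R\setminus R_h$, $s-h+1$ satisfies the hypothesis of the claim. If (12) holds for it, adding the first inequality of (14) gives (12) for $J,R,s$. If (13) holds for it, adding the second inequality of (14) and using $D_s\le D_{h-1}+D_{s-h+1}$ gives (13) for $J,R,s$. This proves the claim.

Finally, take

$$J=\{j\in H:x_j>0\},\qquad R=\{i\in P:x_i=0\},\qquad s=|\{j\in L:x_j>0\}|.$$

Constraint (2) says that $|J|+s\le|R|+1$. If (12) holds, the left-hand side of (6) is at most

$$\alpha(P\setminus R)+s\Delta+v(J)\le\alpha(P)+\Delta.$$

If (13) holds, we write the left-hand side of (6) as

$$\sum_{j\in N}a_jx_j+\sum_{i\in P}\delta_ix_i+\sum_{j\in L}(\Delta-a_j)x_j-g(J).$$

This is at most $b+\delta(P\setminus R)+D_s-g(J)\le b+\delta(P)=\alpha(P)+\Delta$. □

**Example 1** This instance is taken from [7]. Let $K=2$, and let (1) be

$$6x_1+4x_2+3x_3+x_4\le6.$$

The set $P=\{2\}$ is a regular pack with $\Delta=2$, $L=\{4\}$, and $H=\{1,3\}$. We have $u_{\{2\}}=5$ and $\varphi_{\{2\}}=\alpha_2$. For $\alpha_2\ge4$, the inequality $\alpha_1x_1+\alpha_2x_2+\alpha_3x_3+2x_4\le\alpha_2+2$ is therefore valid iff $\alpha_1\le\min\{6,\frac65\alpha_2\}$ and $\alpha_3\le3$. □

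## 3 Facet-Defining Lifted Cover Inequalities

In this section we choose the coefficients in (6) so that it defines a facet, show how to compute them, and relate the result to covers.

**Theorem 1** *Let $a$ and $b$ have arbitrary signs, let $P$ be a regular pack, and let $p\in H$. For $i\in P$, define*

$$\alpha_i=\begin{cases}a_i&\text{if } a_i\ge a_p,\\ \min\{a_p,\ a_i+d_1\}&\text{if } a_{l_1}\le a_i<a_p,\\ \Delta&\text{if } a_i<a_{l_1}.\end{cases} \tag{15}$$

*Using these values in (7), define for $j\in H$*

$$\alpha_j=\min_{R\in\mathcal R}\ \varphi_R\max\Big\{1,\frac{a_j}{u_R}\Big\}. \tag{16}$$

*Then (6) defines a facet of $PS$. Moreover, $\min\{a_j,a_p\}\le\alpha_j\le a_j$ for all $j\in H$.*

**Proof** In each case of (15) we have $\alpha_i\ge\max\{a_i,\Delta\}$. So (6) is valid by Proposition 1.

In each case we also have $\alpha_i\ge a_p$ or $\delta_i\ge d_1$. Let $R\in\mathcal R$ and $j\in H$. If some $i\in R$ has $\alpha_i\ge a_p$, then $f_j(R)\ge\varphi_R\ge a_p$. Otherwise $\delta(R)\ge|R|d_1\ge D_{|R|}$, so $u_R\le\varphi_R$ by (8), and $f_j(R)\ge a_j$. Since $f_j(\emptyset)=a_j$, the bounds on $\alpha_j$ follow. In particular, $\alpha_p=a_p$.

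We now list points of $S$ that satisfy (6) at equality. First, there are

$$y^p=\mathbf 1_P+(\Delta/a_p)e_p\qquad\text{and}\qquad y^l=\mathbf 1_P+e_l,\quad l\in L.$$

Second, for $i\in P$, let

$$w^i=\begin{cases}\mathbf 1_P+e_p-\dfrac{a_p-\Delta}{a_i}\,e_i&\text{if } a_i\ge a_p,\\[2mm] \mathbf 1_{P-i}+e_{l_1}+\dfrac{\alpha_i}{a_p}\,e_p&\text{if } a_{l_1}\le a_i<a_p,\\[2mm] \mathbf 1_{P-i}+e_{l_1}+e_{l_2}&\text{if } a_i<a_{l_1}.\end{cases}$$

In the first case, $0<(a_p-\Delta)/a_i<1$ and the weight of $w^i$ is $b$. In the second case, $0<\alpha_i/a_p\le1$, and the weight is at most $b$ because $\alpha_i\le a_i+d_1$. In the third case, regularity gives $d_2>0$, so $l_2$ exists, and the weight is at most $a(P)+d_2+a_{l_2}=b$. Each $w^i$ has $K$ positive components, has $w^i_i<1$, and gives the left-hand side of (6) the value $\alpha(P)+\Delta$.

Third, for $j\in H-p$, let $z^j$ be the point (10) for a set $R$ attaining the minimum in (16). It is tight, and $z^j_j>0$.

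Suppose that an equation $\pi x=\pi_0$ holds at all these points. After subtracting a multiple of the equality form of (6), we may assume that $\pi_p=0$. Then $y^p$ gives $\pi_0=\pi(P)$, and $y^l$ gives $\pi_l=0$ for $l\in L$. Next, $w^i$ gives $\pi_i=0$ for $i\in P$, so $\pi_0=0$. Finally, $z^j$ gives $\pi_j=0$ for $j\in H-p$.

Hence the face defined by (6) has dimension $n-1$. It is a proper face, because $\mathbf 1_P\in S$ is not tight. □

The minimum in (16) ranges over exponentially many sets, but only those made of items with weights close to $a_p$ matter. Let

$$A=\{i\in P:a_i\ge a_p\},\qquad B=\{i\in P:a_p-d_1<a_i<a_p\}.$$

Let $R(s,t)$ consist of the $s$ lightest items of $A$ and the $t$ heaviest items of $B$, with ties broken in a fixed way.

**Proposition 2** *The minimum in (16) is attained at a set $R(s,t)\in\mathcal R$. All coefficients of Theorem 1 can be computed with $O((n+K^2)\log n)$ arithmetic operations and comparisons.*

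**Proof** Let $R\in\mathcal R$ and $\gamma_R=u_R-\varphi_R$. If $\gamma_R\le0$, then $R(0,0)=\emptyset$ is at least as good as $R$. So let $\gamma_R>0$. Then

$$f_j(R)=\max\Big\{\varphi_R,\ \frac{a_j\varphi_R}{\varphi_R+\gamma_R}\Big\}.$$

A change of $R$ that does not increase $\varphi_R$, decrease $\gamma_R$, or increase $|R|$ therefore keeps $R$ in $\mathcal R$ and does not increase $f_j(R)$. By (7) and (8), the following changes are of this kind.

- Delete an item $i\notin A\cup B$. Such an item has $\delta_i\ge d_1$. So $\varphi_R$ changes by $\Delta-\alpha_i\le0$, and $\gamma_R$ changes by $\delta_i-d_{|R|}\ge0$.
- Replace an item of $A$ by an item of $A\setminus R$ that is no heavier. On $A$ we have $\alpha_i=a_i$ and $\delta_i=0$.
- Replace an item of $B$ by an item of $B\setminus R$ that is no lighter. On $B$ we have $\alpha_i=a_p$ and $\delta_i=a_p-a_i$.

These changes turn $R$ into some $R(s,t)$.

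There are at most $K^2$ such sets. After sorting the weights and forming partial sums, each pair $(u_R,\varphi_R)$ takes constant time. Sort the pairs with $R\in\mathcal R$ by $u_R$, and store the prefix minima of $\varphi_R/u_R$ and the suffix minima of $\varphi_R$. Each coefficient

$$\alpha_j=\min\Big\{a_j\min_{u_R<a_j}\frac{\varphi_R}{u_R},\ \min_{u_R\ge a_j}\varphi_R\Big\}$$

is then found by one binary search, an empty minimum being $+\infty$. □

**Example 1 (Continued)** The choices $p=1$ and $p=3$ give the facets

$$6x_1+5x_2+3x_3+2x_4\le7,\qquad \tfrac{24}{5}x_1+4x_2+3x_3+2x_4\le6.$$

Both are found in [7] by lifting one variable at a time, and neither belongs to the three families given there. □

**Example 2** Let $K=3$, and let (1) be $9x_1+6x_2+5x_3+4x_4-2x_5\le10$. For $P=\{3,4\}$ and $p=2$, we have $\Delta=1$ and $d_1=3$. Theorem 1 gives the facet

$$\tfrac{27}{4}x_1+6x_2+6x_3+6x_4+x_5\le13.$$ □

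We return to covers. For nonnegative weights, a single exchange of items removes the need for regularity.

**Theorem 2** *Let $a\ge0$. Let $C$ be a cover, with $N_0$, $N_1$, $p$, $P$, and $\Delta$ as in Section 1.*

*(i) If $a_j\ge\Delta$ for all $j\in N_0$, then lifting (4) in any order gives (1).*

*(ii) Suppose that $l\in N_0$ has $a_l<\Delta$. Then $P$ is a pack. Put $P'=P$ if it is regular. Otherwise put $P'=(P-k)\cup\{l\}$, where $k$ is a lightest item of $P$. Then $P'$ is a regular pack, and the facet-defining inequality of Theorem 1 for $P'$ and $p$ is obtained by lifting (4) in an order that begins with $x_l$. The coefficient of $x_l$ is $\Delta$.*

**Proof** (i) We apply Lemma 1 to (1). Let $\varepsilon>0$ be small. For $i\in N_1$, a witness is

$$\mathbf 1_{N_1}-\varepsilon e_i+\frac{b-a(N_1)+\varepsilon a_i}{a(C)}\,\mathbf 1_C .$$

Let $j\in N_0$. If $\Delta>0$, a witness is $\mathbf 1_P+(\Delta/a_j)e_j$. If $\Delta\le0$, then $a(C-p)\ge b-a(N_1)>0$, and a witness is

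$$\mathbf 1_{N_1}+\varepsilon e_j+\frac{b-a(N_1)-\varepsilon a_j}{a(C-p)}\,\mathbf 1_{C-p}.$$

Each of these points moves only one fixed variable, so it serves for every order.

(ii) We have $\Delta>a_l\ge0$, $l\in L$, and $p\in H$. So $P$ is a pack.

Suppose that $P$ is regular. The items of $C-p$ weigh at least $a_p$, so Theorem 1 gives $\alpha_j=a_j$ for all $j\in C$. Substituting the fixed values in (6) therefore gives (4). Lift first $L$, starting with $l$, then $N_1$, and then $H-p$. The points $y^j$, $w^i$, and $z^j$ from the proof of Theorem 1 are witnesses for these three groups, and Lemma 1 applies.

Suppose that $P$ is not regular. Then $a_k<a_{l_1}$. So $k$ is a lightest item of $N$, and $k\in N_1$. Use primes for the objects associated with $P'$. We have $\Delta'=\Delta+a_k-a_l$, and so

$$0\le a_k<\Delta'<\Delta<a_p .$$

Thus $P'$ is a pack with $p\in H'$, $l'_1=k$, and $d'_1=\Delta-a_l$. It is regular because $k\notin P'$.

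In the inequality of Theorem 1 for $P'$ and $p$, the coefficients satisfy

$$\alpha_k=\Delta',\qquad \alpha_l=\min\{a_p,a_l+d_1'\}=\Delta,\qquad \alpha_j=a_j\ \ (j\in C).$$

Its right-hand side is $\alpha(P')+\Delta'=\alpha(P)+\Delta$. So substituting the fixed values again gives (4).

Lift in the order $l$, $k$, $N_1-k$, $L'-k$, $H'-p$. Among the points constructed for $P'$ in the proof of Theorem 1, the point $y^k=\mathbf 1_P+e_l$ is a witness for $l$. The point $y^p=\mathbf 1_{P'}+(\Delta'/a_p)e_p$ is a witness for $k$. For $i\in N_1-k$, the third case in the definition of $w^i$ does not occur, so $w^i$ moves no fixed variable other than $x_i$, $x_k$, and $x_l$, and it is a witness for $i$. The points $y^j$ and $z^j$ serve for the last two groups. Lemma 1 completes the proof. □

**Example 3** Let $K=2$, and let (1) be $6x_1+4x_2+4x_3+x_4\le6$. The cover $C=\{1\}$ with $N_1=\{4\}$ gives the pack $P=\{4\}$, which is not regular. Formulas (15) and (16) would give $6x_1+5x_2+5x_3+5x_4\le10$. This is valid but not facet-defining, since all its tight points have $x_4=1$. Theorem 2 with $l=2$ gives $P'=\{2\}$ and the facet

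$$6x_1+5x_2+4x_3+2x_4\le7.$$ □

We now compare our facets with those of [7].

**Corollary 1** *Let $a\ge0$, and consider a cover with $\Delta>0$ and an item of weight zero in $N_0$.*

*(i) The inequality of Theorem 1 for $P$ and $p$ is obtained from (5) by raising the coefficient of every $j\in N_0$ with $a_j>\Delta$ to the value (16), which is at least $\min\{a_j,a_p\}>\Delta$.*

*(ii) It dominates every valid inequality obtained from (5) by raising coefficients in $N_0$.*

*(iii) Inequality (5) defines a facet iff $a_j\le\Delta$ for all $j\in N_0$.*

**Proof** Here $a_{l_1}=0$, so $P$ is a regular pack and $d_1=\Delta$. Formula (15) becomes $\alpha_i=\max\{a_i,\min\{a_p,a_i+\Delta\}\}$. Also $\alpha(P)+\Delta=b+\sum_{j\in N_1}(\alpha_j-a_j)$. This proves (i).

The points $y^l$ show that no coefficient in $L$ can be raised, so (ii) follows from Proposition 1.

If $a_j\le\Delta$ for all $j\in N_0$, the two inequalities coincide. If some $j\in N_0$ has $a_j>\Delta$, every point of $PS$ that is tight for (5) has $x_j=0$ and is tight for (6). Such points form a set of dimension at most $n-2$. This proves (iii). □

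**Example 4** Let $K=3$, and let (1) be

$$15x_1+12x_2+8x_3+7x_4+6x_5+5x_6+4x_7+0x_8+0x_9\le15.$$

Take $C=\{4,5\}$ and $N_1=\{6\}$. Then $p=5$, $P=\{4,6\}$, and $\Delta=3$. Inequality (5) is

$$3x_1+3x_2+3x_3+7x_4+6x_5+6x_6+3x_7+3x_8+3x_9\le16.$$

The pairs $(u_R,\varphi_R)$ are $(3,3)$, $(8,6)$, $(10,7)$, and $(15,10)$. Theorem 1 gives the facet

$$10x_1+\tfrac{42}{5}x_2+6x_3+7x_4+6x_5+6x_6+4x_7+3x_8+3x_9\le16.$$ □

The other two families of [7] are also cases of Theorem 1. As in that paper, let $a_1\ge\dots\ge a_n\ge0$ and $a_1+\dots+a_K>b$.

- Theorem 2 of [7] concerns $\sum_{j\in N}\max\{a_j,\Delta\}x_j\le b$ for $P=\{1,\dots,K-1\}$. This differs from (1) only if $a_n<\Delta$. In that case $P$ is a regular pack, and $p=K$ gives the inequality.
- Theorem 3 of [7] takes $P=\{n-K+2,\dots,n\}$ and assumes $0<\Delta<a_1$ and $a_{n-K}+a_{n-K+1}\le\Delta+a_n$. The last condition puts $n-K$ and $n-K+1$ in $L$ and makes $P$ regular. With $p=1$ we obtain the inequality of that theorem, $\Delta x(P)+\sum_{j\notin P}\max\{a_j,\Delta\}x_j\le K\Delta$.

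When all weights are positive, the three families of [7] contain at most two inequalities in total. Theorem 1 can give exponentially many.

**Example 5** Let $K=r+1$ and $b=3r+2$. Take one item $p$ of weight $b$, one item $l$ of weight 1, and $2r$ items of weight 3. Every set $P$ of $r$ items of weight 3 is a regular pack with $\Delta=2$. We obtain the $\binom{2r}{r}$ distinct facets

$$\sum_{j\in N}a_jx_j+x(P)+x_l\le b+r.$$ □

The inequality $x(N)\le K$ removes all vertices of $LPS$ that violate (2) [7, Proposition 7], but it may create new ones. These can always be removed by our facets.

**Corollary 2** *Let $a\ge0$. Every vertex $\bar x$ of $LPS\cap\{x:x(N)\le K\}$ that violates (2) is cut off by a facet-defining inequality of Theorem 1, which can be found with $O((n+K^2)\log n)$ operations.*

**Proof** The vertex has at most two fractional components and at least $K+1$ positive ones, and $\bar x(N)\le K$. So it equals 1 on a set $P$ of exactly $K-1$ items and has two fractional components $\bar x_l$ and $\bar x_p$. They are the unique solution of

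$$x_l+x_p=1,\qquad a_lx_l+a_px_p=\Delta,$$

where $\Delta=b-a(P)$. We may therefore assume that $a_l<\Delta<a_p$.

Apply Theorem 2(ii) with $C=\{p\}$, $N_1=P$, and this $l$. With $x=1$ on $P$ and $x=0$ on $N_0-l$, the resulting inequality reads $a_px_p+\Delta x_l\le\Delta$. The point $\bar x$ violates it by $(\Delta-a_l)\bar x_l>0$. The operation count follows from Proposition 2. □

## 4 Other Ways of Lifting

### 4.1 Prescribed Orders

Theorem 2 chooses the lifting order. Unless P = NP, no polynomial algorithm can handle all orders.

**Theorem 3** *Given nonnegative integer data, a cover, and an order of $N_0\cup N_1$, it is NP-hard to compute the sequentially lifted cover inequality. This holds even when $|C|=1$.*

**Proof** We reduce from SUBSET SUM [9]. An instance consists of positive integers $c_1,\dots,c_r\le\tau$ with $r\ge2$, and asks whether some of the $c_j$ add up to $\tau$.

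Put $W=\tau+1$, $b=rW+1$, and $K=r+1$. The items are

- an item $p$ of weight $b$ and an item $o$ of weight 0,
- a set $F$ of $r$ items of weight $W$,
- a set $G$ of $r$ items of weights $W-c_1,\dots,W-c_r$.

Fix $l\in F$, and take $C=\{p\}$, $N_1=(F-l)\cup\{o\}$, and $N_0=G\cup\{l\}$. The cover inequality is $bx_p\le W+1$. The order is $l$, $F-l$, $G$, $o$.

Define

$$\lambda(x)=\sum_{j\in N}a_jx_j+x(F\cup G),\qquad \beta=b+r-1=r(W+1),$$

and let $\mu=\max\{\lambda(x):x\in S,\ x_o=0\}-\beta$. Since $\lambda(\mathbf 1_F)=\beta$, we have $\mu\ge0$. We claim that lifting produces

$$\lambda(x)+\mu x_o\le\beta+\mu. \tag{17}$$

Points of $S$ with $x_o=0$ satisfy (17) by the definition of $\mu$. Let $x\in S$ have $x_o>0$. If $x_p>0$, at most $r-1$ variables of $F\cup G$ are positive, so $\lambda(x)\le b+r-1$. If $x_p=0$, at most $r$ of them are positive, so $\lambda(x)\le r(W+1)$. Hence (17) is valid. Substituting the fixed values in it gives the cover inequality.

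A witness for $l$ is $\mathbf 1_F+e_o$. A witness for $i\in F-l$ is

$$\mathbf 1_{F-i}+e_o+\frac{W+1}{b}\,e_p.$$

For $j\in G$, choose any $i\in F-l$. A witness is

$$\mathbf 1_{F\setminus\{i,l\}}+e_j+e_o+\frac{2W+1-a_j}{b}\,e_p.$$

A maximizer in the definition of $\mu$ is a witness for $o$. The claim follows from Lemma 1.

On $S$ we have $\lambda(x)\le b+K=\beta+2$. Equality holds iff $x$ is the incidence vector of a set of $r+1$ items of $F\cup G$ of total weight $b$. If such a set meets $G$ in $G'$, its weight is $(r+1)W-c(G')$, which equals $b$ iff $c(G')=\tau$. Conversely, any $G'\subseteq G$ with $c(G')=\tau$ is nonempty, so it can be completed to $r+1$ items from $F$. Thus $\mu=2$ iff the SUBSET SUM instance has a solution. □

### 4.2 Fractional Values

Let $a\ge0$, and partition $N$ into $C$, $E$, $N_0$, and $N_1$ with $|C|+|E|+|N_1|=K$. Fix the variables of $N_0$ and $N_1$ as before, and fix $x_i$ at a value $\theta_i\in(0,1)$ for $i\in E$. Suppose that

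$$b'=b-a(N_1)-\sum_{i\in E}a_i\theta_i$$

satisfies $0<b'<a(C)$. The corresponding cover inequality is $\sum_{j\in C}a_jx_j\le b'$. When a variable of $E$ is released, we allow any coefficient that preserves validity. Such a coefficient need not exist.

**Proposition 3** *If this inequality can be lifted with respect to all fixed variables in some order, then the result is also obtained from the cover $C\cup E$ by lifting $N_0\cup N_1$ in the same relative order.*

**Proof** Let $\alpha x\le\beta$ be the result, so that $\alpha_j=a_j$ on $C$. Let $\bar x$ equal $b'/a(C)$ on $C$ and have the fixed values elsewhere. This point is tight. For $i\in E$ and small $\varepsilon>0$, both points

$$\bar x\pm\varepsilon\Big(e_i-\frac{a_i}{a(C)}\mathbf 1_C\Big)$$

belong to $S$. Validity therefore forces $\alpha_i=a_i$.

It follows that substituting only the fixed values on $N_0\cup N_1$ gives $\sum_{j\in C\cup E}a_jx_j\le b-a(N_1)$. Since $0<b-a(N_1)<a(C\cup E)$, this is a cover inequality of the form (4).

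For $j\in N_0\cup N_1$, the coefficient $\alpha_j$ was extreme subject to validity on a polytope. So some vertex of that polytope with $x_j\ne\theta_j$ is tight. All later variables have their fixed values at this vertex. It is thus a witness for $j$ in the order restricted to $N_0\cup N_1$, and Lemma 1 applies. □

## 5 Further Research

The following questions remain open.

- What is the complexity of separating an arbitrary point from the inequalities of Theorem 1? Corollary 2 covers only the vertices of one relaxation.
- For negative weights, which facets arise from packs that are not regular? The exchange in Theorem 2 can fail there, because $\Delta'$ need not be positive.
- For which other classes of orders can covers be lifted in polynomial time?

We have not carried out computational experiments. By Corollary 1 and Proposition 2, a branch-and-cut code that generates (5) can replace each such cut by a facet-defining inequality at small cost. By Theorem 2, it can also generate cuts from rows without zero coefficients. It would be useful to measure the effect of both changes.
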